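# Off-Policy Prediction from Odds Ratios in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal off-policy prediction (COPP) reweights logged outcomes using models of the outcome and of the behavioural policy. Its weights are unchanged when the outcome model is multiplied by a function of the context and the outcome, provided that the resulting normalising constant is the same for every action. We ask what can be guaranteed without this proviso, when only the odds ratio between action and outcome is correct and the behavioural policy is unknown. For nonatomic contexts, we determine the smallest expected size of a prediction set with finite-sample coverage. The lower bound holds for every procedure and sample size, and one valid procedure attains it asymptotically at every distribution. Informative sets exist without overlap or bounded weights, but at a price: for Gaussian outcomes, an action that shifts the mean by $\theta$ must be treated as if it could shift it by $2\theta$. The price vanishes once each logged unit is observed twice. The same results hold for target policies that tilt an unknown behavioural policy.

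## 1 Introduction

A prediction set for the outcome of a new policy is only as reliable as the inputs used to calibrate it. COPP [Taufiq et al., 2022] has two such inputs, a model $\hat P(y\mid x,a)$ of the outcome and a model of the behavioural policy. Its finite-sample guarantee is exact when the weights computed from them are correct.

Taufiq et al. [2022, App. B.5.1] observe that correct weights do not require a correct outcome model. If the model is wrong by a factor $\Phi(x,y)$ whose normalising constant does not depend on the action, the error cancels. This suggests that off-policy prediction needs to know only how actions *change* the odds of outcomes, and that calibration can supply the rest. The distinction matters when an effect measured in one population is applied to another, with a different baseline and undocumented decision rules.

However, the normalising constant almost always depends on the action. We therefore ask: **is the odds ratio between action and outcome enough for distribution-free off-policy prediction, and what does it cost to know nothing else?**

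Our contributions are as follows. (i) We construct prediction sets with finite-sample coverage from the odds ratio alone. They need no behavioural policy, no overlap and no bound on the weights. (ii) We characterise the optimal size of such sets exactly, among all procedures, and show that it can exceed the oracle size however much data is available. (iii) We show that two observations per unit recover the oracle size. With $k$ observations per unit, we find the exact exponential rate of the worst-case coverage error.

### 1.1 Problem Setup

The context and outcome spaces $\mathcal X,\mathcal Y$ are standard Borel, and the action space $\mathcal A$ is finite. We observe $n$ i.i.d. copies of $O=(X,A,Y)\sim P$. The actions come from an unknown behavioural policy $\pi^b$, which may be deterministic. We write $P^*$ for the law of $(X,Y)$ under the target policy $\pi^*$, and consider two settings.

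**Setting I (known odds ratio).** The target policy is known. For a fixed, strictly positive model density $\hat P$,
$$P(y\mid x,a)=\hat P(y\mid x,a)\,\Phi(x,y)/Z(x,a),\tag{1}$$
where $\Phi\ge0$ is unknown and $Z(x,a)\in(0,\infty)$ is the normalising constant.

**Setting II (tilted policy).** The outcome law is arbitrary, and $\pi^*(a\mid x)\propto r(x,a)\pi^b(a\mid x)$ for a known $r>0$. Examples are incremental interventions [Kennedy, 2019] and KL-regularised policies [Rafailov et al., 2023].

In either setting, $\mathcal P$ denotes the class of all laws allowed. The two settings share one form. There is a *stratum* $W$, and there are known *tilts* $r_1,\dots,r_J>0$ with known mixing probabilities $\gamma_j(x)$, such that for $\ell:\mathcal X\times\mathcal Y\to[0,1]$,
$$P^*(\ell)=\mathbb E\,F\big(P(\cdot\mid W),\ell\big),\qquad F(p,\ell):=\sum_{j=1}^J\gamma_j\,\frac{p(r_j\ell)}{p(r_j)}.\tag{2}$$
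Here $p(f)=\int f\,dp$. Throughout, $p$ is a law concentrated on one stratum, with $p(r_j)<\infty$ for all $j$.

- In Setting I, take $W=(X,A)$, $j\in\mathcal A$, $\gamma_j=\pi^*(j\mid x)$ and $r_j=\hat P(y\mid x,j)/\hat P(y\mid x,a)$.
- In Setting II, take $W=X$, $J=1$ and $r_1=r$.

Multiplying a tilt by a positive function of $W$ does not change (2). The unknown quantities are the *normalisers* $\mathbb E[r_j\mid W]$.

A procedure $\hat C_n$ is **valid** if, for every $P\in\mathcal P$ and an independent $(X,Y)\sim P^*$,
$$\mathbb P\big(Y\in\hat C_n(X)\big)\ge1-\alpha .$$
We describe a possibly randomised set by its *exclusion function*: $\ell(x,y)$ is the probability that $y$ is left out at $x$. Its miscoverage is $P^*(\ell)$, and its size is
$$S(\ell)=\mathbb E\int\big(1-\ell(X,y)\big)\,\mu(dy).$$
Here $\mu$ is a finite measure, such as Lebesgue measure on a large window. We use a window because COPP itself keeps every $y$ of sufficiently large weight, so its sets can have infinite length.

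## 2 Background

### 2.1 Conformal Off-Policy Prediction

COPP applies weighted conformal prediction [Tibshirani et al., 2019] with the weights
$$w(x,y)=\frac{\sum_a\pi^*(a\mid x)P(y\mid x,a)}{\sum_a\pi^b(a\mid x)P(y\mid x,a)}.$$
Given a score $s$, it places mass proportional to $w(X_i,Y_i)$ at each calibration score, and mass proportional to $w(x,y)$ at infinity. It keeps $y$ when $s(x,y)$ is at most the $1-\alpha$ quantile of this distribution.

In practice $P$ and $\pi^b$ are replaced by models. If $\pi^b$ is known and $\hat P/P\in[1/\Gamma,\Gamma]$, the error term in the coverage bound is at most $\Gamma^2-1$ [Taufiq et al., 2022, App. E].

### 2.2 Model errors that cancel

Under (1), the factor $\Phi$ drops out of the weights, but its normalising constants remain:
$$w(x,y)=\frac{\sum_a\pi^*(a\mid x)\hat P(y\mid x,a)/Z(x,a)}{\sum_a\pi^b(a\mid x)\hat P(y\mid x,a)/Z(x,a)}.$$
The model weights are correct if $\pi^b$ is known and $Z(x,a)$ does not depend on $a$. We assume neither. Weighted conformal prediction tolerates one unknown normalising constant, whereas (2) has different ones in every stratum.

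## 3 Certified Off-Policy Prediction

Miscoverage in a stratum is a nonlinear function of the conditional law, and a single observation can estimate without bias only linear functions of that law. We therefore bound it by a linear function, in a way that holds for all conditional laws.

For later use, let a *unit* consist of a stratum $W$ and $k$ conditionally independent observations from $P(\cdot\mid W)$. The usual data correspond to $k=1$.

**Definition.** A measurable real function $\psi$ of a unit, bounded below, is a *certificate* for $\ell$ if $F(p,\ell)\le p^{\otimes k}(\psi)$ for every stratum and every law $p$ on it.

By (2), a certificate gives $P^*(\ell)\le\mathbb E\psi$. The right side is an ordinary expectation under the logging distribution.

> **Algorithm 1: Certified off-policy prediction**
>
> **Inputs:** $n$ units, a level $\alpha$, a menu of pairs $(\ell,\psi)$ with $\psi$ a certificate for $\ell$, and a margin $\varepsilon_n$.
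>
> 1. For each pair, compute the average $\bar\psi$ of $\psi$ over the units.
> 2. Keep the pairs with $\bar\psi\le\alpha-\varepsilon_n$.
> 3. If none is kept, or if $\varepsilon_n>\alpha$, **return** $\mathcal Y$.
> 4. Otherwise **return** a kept $\ell$ of smallest size, averaged over the observed contexts.

The menu is fixed in advance or built from separate training data. The margin must satisfy, for every law of the units,
$$\mathbb E\sup_{\text{menu}}|\bar\psi-\mathbb E\psi|\le\varepsilon_n.\tag{3}$$
For $m$ certificates bounded in absolute value by $B$, Hoeffding's maximal inequality permits $\varepsilon_n=B\sqrt{2\log(2m)/n}$.

### 3.1 Construction of certificates

Let $k=1$. For any positive functions $c_j$ of the stratum,
$$\psi=\sum_j\gamma_j\Big(\frac{r_j\ell}{c_j}+\frac{c_j}{r_j+c_j}\Big)\tag{4}$$
is a certificate. Indeed, since $p(r\ell)\le p(r)$,
$$\frac{p(r\ell)}{p(r)}\le\frac{p(r\ell)+c}{p(r)+c}\le\frac{p(r\ell)}{c}+p\Big(\frac{c}{r+c}\Big),$$
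where the last step uses Jensen's inequality.

When there is a single tilt, we can describe all certificates. This covers Setting II, and Setting I with a deterministic target.

**Proposition 1.** *Let $k=J=1$. Then $\psi$ is a certificate for $\ell$ if and only if $\psi=\ell+r\phi^2$ for some $\phi\ge0$ satisfying*
$$\big(\phi(o)+\phi(o')\big)^2\ \ge\ \big(\ell(o)-\ell(o')\big)\Big(\frac1{r(o')}-\frac1{r(o)}\Big)\tag{5}$$
*for all observations $o,o'$ in the same stratum.*

Thus one pays the logged miscoverage $\mathbb E\ell$ plus a quadratic surcharge. For a non-randomised set, the surcharge arises only from pairs in which an excluded point has a larger tilt than an included one.

**Why not estimate the normalisers?** Dividing the tilts by wrong normalisers gives the correct tilted law within each stratum, but the wrong distribution of strata. This is an unknown covariate shift, under which informative finite-sample prediction is in general impossible [Yang et al., 2024]. Certificates escape that obstacle because the shift here is tied to the law of an observed quantity, the tilt. Sec. 4.2 shows that no other method does better.

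## 4 Theoretical Guarantees

### 4.1 Marginal Coverage

**Proposition 2.** *Under (3), Algorithm 1 is valid for every $n$ and $k$. If the target is instead given by (2) with tilts $r'_j$ satisfying $r_j\le r'_j\le\Lambda r_j$, its miscoverage is at most $\Lambda\alpha/(1-\alpha+\Lambda\alpha)$.*

The second statement allows an inexact odds ratio. Neither statement involves $\Phi$ or $\pi^b$.

### 4.2 Optimal Size

Let $H$ be a finite-valued random variable with an arbitrary conditional law given $O$. If the tilts were normalised within the finer strata $(W,H)$, the target would be
$$P^H(\ell):=\mathbb E\,F\big(P(\cdot\mid W,H),\ell\big).$$
Put $U_P(\ell):=\sup_HP^H(\ell)$, and define
$$L(P):=\inf\{S(\ell):U_P(\ell)\le\alpha\},\qquad L_{\rm or}(P):=\inf\{S(\ell):P^*(\ell)\le\alpha\}.$$
The second quantity is the size achieved by an oracle that knows $P^*$. A constant $H$ shows that $L\ge L_{\rm or}$. The following is our main result.

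**Proposition 3 (Optimal size).** *Let $k=1$, in either setting.*

1. *If $P\in\mathcal P$ has nonatomic contexts, every valid procedure has expected size at least $L(P)$ under $P$, for every $n$.*
2. *There are menus, not depending on $P$, for which Algorithm 1 is valid for every $n$ and has expected size at most $L(P)+o(1)$ at every $P\in\mathcal P$.*
3. *$L(P)$ is the infimum of $S(\ell)$ over all $\ell$ that have a certificate with $\mathbb E\psi\le\alpha$. In particular, for a single tilt,*
$$L(P)=\inf\big\{S(\ell):\ \mathbb E[\ell+r\phi^2]\le\alpha\ \text{ for some }\phi\ge0\text{ satisfying (5)}\big\}.$$

Part 1 places no restriction on the shape of the sets or on how they are learned. It applies even when the model $\hat P$ happens to be exactly right.

**Remark (informative sets always exist).** Take $c_j=c\,\mathbb E[r_j\mid W]$ in (4). Then $U_P(\ell)\le P^*(\ell)/c+g_P(c)$, where $g_P(c)\to0$ as $c\to0$ by dominated convergence. Hence $L(P)$ is at most the oracle size at some level $\alpha'>0$ that does not depend on $\mu$.

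**Remark (confounding).** Suppose that $H$ is an unmeasured confounder, and that (1) holds with $\Phi$, $Z$ and $\pi^b$ depending on $(x,h)$. The true target is then $P^H$, and $P^H(\ell)\le\mathbb E\psi$ for every certificate. Algorithm 1 therefore remains valid. By Proposition 3, this protection costs nothing further when contexts are nonatomic.

### 4.3 Repeated Observations

Now let each unit have two observations $o,o'$. In Setting I, these are two outcomes for the same context and action. In Setting II, only the action of $o'$ will be used, so no second outcome is needed.

Let $\hat\zeta_j(W)>0$ be arbitrary estimates of the normalisers. Let $G\subseteq\mathcal X\times\mathcal Y$ be a set outside which $\ell=0$; its role is to truncate unbounded tilts. Put $\hat w_j=r_j\mathbf 1_G/\hat\zeta_j$ and
$$\psi(o,o')=1-\big(1-\ell(o)\big)\sum_j\gamma_j\,\hat w_j(o)\big(2-\hat w_j(o')\big).\tag{6}$$

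**Proposition 4 (Two observations remove the price).** *The function (6) is a certificate for every choice of $\hat\zeta_j$. When $G=\mathcal X\times\mathcal Y$,*
$$0\le\mathbb E\psi-P^*(\ell)\le\mathbb E\sum_j\gamma_j\Big(1-\frac{\mathbb E[r_j\mid W]}{\hat\zeta_j(W)}\Big)^2 .$$
*Both statements assume that the $\hat w_j$ are bounded. Moreover, for $k=2$ and arbitrary tilts, there is a valid procedure whose expected size converges to $L_{\rm or}(P)$ at every $P\in\mathcal P$.*

Errors in the normalisers thus enter only at second order, and always on the safe side.

This convergence is pointwise in $P$. To study the worst case, fix a score $s$ and consider *threshold rules*, which output $\{y:s(x,y)\le\hat t\}$. The *error* of such a rule is
$$\sup_P\ \mathbb E\,\big|P^*(s>\hat t)-\alpha\big|,$$
where the supremum is over all $P\in\mathcal P$ under which the score has a continuous distribution.

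**Proposition 5 (Worst-case error).** *Let $\alpha\le1/2$, $k\ge1$, $\Gamma>1$ and $q=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$.*

1. *If $1\le r_j\le\Gamma$ for all $j$, some valid threshold rule has error at most $2q^k+C_{k,\Gamma}\,n^{-1/2}$.*
2. *In each setting, there are such tilts and a score for which every threshold rule has error at least $\alpha q^k/4$, for every $n$.*

## 5 Related Work

**Conformal prediction under policy shift:** Exact coverage is available with correct marginal weights [Taufiq et al., 2022] or a known behavioural policy [Lei and Candès, 2021; Zhang et al., 2023; Zheng and Jin, 2026]. Li [2026] studies finite-sample optimal sets given the true density ratio. With estimated weights, Yang et al. [2024] obtain doubly robust asymptotic coverage, and Pournaderi [2026] derives limit laws for the coverage. None of these gives nominal finite-sample coverage over our class $\mathcal P$.

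The closest methods that do apply are those of Jin et al. [2023] and Yin et al. [2024], which require only pointwise bounds on the weights. In our problem, such bounds are vacuous for Gaussian outcomes, and they lose information even for a binary tilt (Sec. 6).

**Limits of distribution-free inference:** The resampling argument in Lemma 1 is a standard device [Barber, 2020; Angelopoulos et al., 2024]. Lee et al. [2023] showed, for conditional coverage, that repeated measurements can overcome hardness results of this kind. The duality between moment matching and polynomial approximation used in Proposition 5 follows Lepski et al. [1999].

**Odds ratios and duality:** Model (1) is the odds ratio parametrisation of Chen [2007]. That $P^H$ can differ from $P^*$ reflects the non-collapsibility of odds ratios [Greenland et al., 1999]. Computing $U_P$ is a concave envelope problem of the kind studied in Bayesian persuasion [Kamenica and Gentzkow, 2011], where reductions to two-point laws are known [Kolotilin et al., 2025]. Ji et al. [2023] use dual feasible functions for valid inference on partially identified causal effects. What we add is the identification of $L(P)$ as the optimal size, the criterion (5), and the separation between one and two observations for this problem.

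## 6 Examples

### 6.1 Gaussian outcomes

Consider Setting I with actions $\{0,\theta\}$, where $\theta>0$, and the model $\hat P(\cdot\mid x,a)=\mathcal N(a,1)$. The target always plays $\theta$. Let $P$ have nonatomic contexts, a behavioural policy that always plays $0$, and outcomes that follow the model exactly. Write $z_\alpha$ for the upper $\alpha$ quantile of $\mathcal N(0,1)$, and let $\mu$ be Lebesgue measure on $[-R,R]$. The oracle size tends to $2z_{\alpha/2}$ as $R\to\infty$.

**Proposition 6.** *Given data from $P$, every valid procedure covers a test outcome drawn from $\frac12\mathcal N(0,1)+\frac12\mathcal N(2\theta,1)$ with probability at least $1-\alpha$. Conversely, the interval $[-z_{\alpha/2},\,2\theta+z_{\alpha/2}]$ has a certificate with $\mathbb E\psi\le\alpha$. If $\theta\le z_\alpha$, then for all large $R$,*
$$2z_\alpha+2\theta\ \le\ L(P)\ \le\ 2z_{\alpha/2}+2\theta .$$

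For large windows, the price of the unknown normalisers therefore tends to $2\theta$ as $\alpha\to0$. At $\alpha=0.1$ and $\theta=1$, the limiting sizes are as follows.

| Information | Optimal size |
|---|---|
| Target distribution known | 3.29 |
| Odds ratio, one observation per unit | between 4.56 and 5.29 |
| Odds ratio, two observations per unit | 3.29 |

COPP with the model weights and the score $|y-\theta|$ converges pointwise under $P$ to the interval $\theta\pm z_{\alpha/2}$. By Lemma 1, its worst-case coverage over $\mathcal P$ is asymptotically at most $\mathbb P(|\mathcal N(\theta,1)|\le z_{\alpha/2})$. At nominal level $0.9$, this is about $0.74$ for $\theta=1$ and $0.36$ for $\theta=2$. The only pointwise bounds that (1) gives for these weights are $0$ and $\infty$.

### 6.2 Incremental interventions

In Setting II, let $\mathcal A=\{0,1\}$, and let the target multiply the unknown odds of action $1$ by $\delta>1$. For a non-randomised set, put
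$$u=\mathbb P(A=1,\ \ell=1\mid X),\qquad v=\mathbb P(A=0,\ \ell=0\mid X).$$
Then, with $0/0=0$,
$$U_P(\ell)=\mathbb E\ell+(\delta-1)\,\mathbb E\,\frac{uv}{\delta u+v}.$$

For the upper bound, (5) constrains only these two cells, and reads $\phi_1+\phi_0\ge\sqrt{1-1/\delta}$. Minimising $\delta u\phi_1^2+v\phi_0^2$ gives the surcharge shown. For the lower bound, let $H$ pool these two cells and separate the other two, and apply (7) below.

The pointwise weight bounds are $[1,\delta]$ for action $1$ and $[1/\delta,1]$ for action $0$. Even together with normalisation in each context, they give only the surcharge $(\delta-1)\mathbb E\min(u,v/\delta)$. Its integrand is strictly larger than ours wherever $uv>0$, by a factor of up to two.

## 7 Conclusion and Limitations

The odds ratio is enough for informative off-policy prediction with finite-sample coverage. With one observation per unit and nonatomic contexts, the best achievable size is $L(P)$. With two, it is the oracle size.

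There are several limitations. First, the odds ratio must be supplied, at least up to the factor $\Lambda$ of Proposition 2. Second, the menus that attain the optimal sizes come from an enumeration. They establish what is achievable, but we give neither a rate nor an efficient implementation for them. In applications one would build a small menu from (4), (5) or (6), using a fitted model. Third, the constant in Proposition 5 may grow quickly with $k$. Finally, we treat only finite action spaces, and we report no experiments.

## A Proofs

### A.1 Proof of Proposition 1

For point masses, the certificate inequality says that $\psi\ge\ell$. Equivalently, $\psi=\ell+r\phi^2$ with $\phi\ge0$.

Next let $p=u\delta_o+v\delta_{o'}$, with $u,v>0$ and $u+v=1$. Using primes for values at $o'$,
$$F(p,\ell)-p(\ell)=\frac{uv\,(r-r')(\ell-\ell')}{ur+vr'}.\tag{7}$$
The inequality $F(p,\ell)\le p(\psi)$ therefore reads
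$$(r-r')(\ell-\ell')\le\frac uv\,r^2\phi^2+\frac vu\,r'^2\phi'^2+rr'(\phi^2+\phi'^2).$$
The infimum of the right side over $u/v>0$ is $rr'(\phi+\phi')^2$. Hence (5) is equivalent to the certificate inequality for all two-point laws.

Finally let $p$ be arbitrary. Put $\zeta=p(r)$ and $c=p((r-\zeta)_+)=p((\zeta-r)_+)$. Then
$$p=p|_{\{r=\zeta\}}+\frac1c\iint_{r>\zeta>r'}\big[(\zeta-r')\delta_o+(r-\zeta)\delta_{o'}\big]\,p(do)\,p(do'),$$
where the second term is absent if $c=0$. This expresses $p$ as a mixture of one- and two-point laws $\tilde p$, each with $\tilde p(r)=\zeta$. Each satisfies $\tilde p(r\ell)/\zeta\le\tilde p(\psi)$. Integrating gives $F(p,\ell)\le p(\psi)$. ∎

### A.2 Proof of Proposition 2

We may assume $\varepsilon_n\le\alpha$. Let $D$ be the supremum in (3), and let $\hat\ell$ be the output. Every kept pair satisfies
$$P^*(\ell)\le\mathbb E\psi\le\bar\psi+D\le\alpha-\varepsilon_n+D .$$
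The last bound also holds for $\ell=0$. Hence $\mathbb E P^*(\hat\ell)\le\alpha$.

This argument uses only the representation (2), so it also applies to the law defined by the nominal tilts when these are inexact. In that case, put $m=p(r_j\ell)/p(r_j)$. Replacing $r_j$ by $r_j'$ multiplies the odds $m/(1-m)$ by at most $\Lambda$. Thus
$$\frac{p(r'_j\ell)}{p(r'_j)}\le\frac{\Lambda m}{1-m+\Lambda m}.$$
The right side is increasing and concave in $m$. Jensen's inequality over $j$, $W$ and the data completes the proof. ∎

### A.3 Proof of Proposition 3

We use three lemmas. For a procedure run on data from $P$, let $\bar\ell(x,y)=\mathbb P(y\notin\hat C_n(x))$. By Fubini's theorem, its expected size is $S(\bar\ell)$.

**Lemma 1.** *Let $k=1$, and let $P\in\mathcal P$ have nonatomic contexts. The supremum over $\mathcal P$ of the miscoverage of any procedure is at least $U_P(\bar\ell)$.*

*Proof.* Let $H$ have conditional probabilities $\kappa(h\mid o)$. Draw $N$ independent copies $(W_m,H_m)$ of $(W,H)$. Their contexts $X_m$ are almost surely distinct. Let $Q$ be the law that picks $m$ uniformly and then draws an observation from $P(\cdot\mid W_m,H_m)$.

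Almost surely $Q\in\mathcal P$. In Setting II there is nothing to check. In Setting I, the behavioural policy plays $A_m$ at $X_m$, and (1) holds there with the factor
$$\Phi(X_m,y)\,\kappa(H_m\mid X_m,A_m,y).$$
Its normalising constants are finite because $\kappa\le1$. They are positive because $\hat P>0$ and $H_m$ has positive probability given $W_m$. By (2),
$$Q^*(\ell)=\frac1N\sum_{m=1}^NF\big(P(\cdot\mid W_m,H_m),\ell\big).$$

Average the miscoverage under $Q$ over the random choice of $Q$. The $n$ observations and the test point use distinct indices $m$ with probability at least $1-(n+1)^2/N$. Given this event, the data have law $P^{\otimes n}$, and the test point is independent of them with law $P^H$. The average miscoverage is therefore at least $(1-(n+1)^2/N)\,P^H(\bar\ell)$. Let $N\to\infty$ and take the supremum over $H$. ∎

**Lemma 2.** *Let $k=1$. There is a sequence of pairs $(\ell_i,\psi_i)$, with $\psi_i$ a bounded certificate for $\ell_i$, that has the following property. For every $P\in\mathcal P$, every $\ell$ and every $\eta>0$, some $i$ satisfies*
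$$S(\ell_i)\le S(\ell)+\eta,\qquad\mathbb E\psi_i\le U_P(\ell)+\eta .$$

*Proof.* **Step 1: discretisation.** Let
$$G_N=\{(x,y):\max_{a,j}|\log r_j(x,a,y)|\le N\}.$$
These sets increase to $\mathcal X\times\mathcal Y$. Round $\log r_j$ and $\gamma_j$ down to multiples of $1/N$, obtaining $\log\tilde r_j$ and $\tilde\gamma_j$. Let $\ell'=\ell''\mathbf 1_{G_N}$, where $\ell''$ is any function with values in $\{0,1/N,\dots,1\}$.

On $G_N$, the *type* $\tau=(\ell',\tilde r_1,\dots,\tilde r_J)$ lies in a finite set that depends only on $N$ and $J$. Let $d$ be its cardinality. For a law $\sigma$ on types, put
$$f_{\tilde\gamma}(\sigma)=\sum_j\tilde\gamma_j\,\frac{\sigma(\tilde r_j\ell')}{\sigma(\tilde r_j)}.$$
This function is continuous on the simplex. If $p$ is concentrated on $G_N$ and has type law $\sigma$, then
$$|F(p,\ell')-f_{\tilde\gamma}(\sigma)|\le\eta_N:=e^{1/N}-1+J/N.\tag{8}$$

Let $\bar f_{\tilde\gamma}$ be the concave envelope of $f_{\tilde\gamma}$. The convex hull of the graph of $f_{\tilde\gamma}$ is compact. Carathéodory's theorem and separation therefore give
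$$\bar f_{\tilde\gamma}(\sigma)=\max\Big\{\sum_{h=1}^{d+1}\lambda_hf_{\tilde\gamma}(\sigma_h):\sum_h\lambda_h\sigma_h=\sigma\Big\}=\inf_{i\ge1}\,\sigma(v_{\tilde\gamma,i}).\tag{9}$$
The maximum is over mixtures of laws on types. The $v_{\tilde\gamma,i}$ enumerate the rational-valued functions $v$ of the type such that $\sigma'(v)\ge f_{\tilde\gamma}(\sigma')$ for all $\sigma'$.

**Step 2: certificates.** For any finite-valued index function $\iota(W)$, put
$$\psi=v_{\tilde\gamma,\iota(W)}(\tau)+\eta_N\ \text{ on }G_N,\qquad\psi=1\ \text{ off }G_N .$$
This function is bounded, since $\tilde\gamma$, $\iota$ and $\tau$ take finitely many values. We check that it is a certificate for $\ell'$. If $p(G_N)=0$, then $F(p,\ell')=0$. Otherwise let $p_G=p(\cdot\mid G_N)$. Using in turn that $\ell'$ vanishes off $G_N$, that $F\le1$, and (8),
$$F(p,\ell')\le F(p_G,\ell')\le p(G_N)F(p_G,\ell')+p(G_N^c)\le p(\psi).$$

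Fix countable generating algebras on $\mathcal X\times\mathcal Y$ and on the space of strata. Our sequence lists the pairs $(\ell',\psi)$ for all $N$ and all $\ell'',\iota$ whose level sets belong to these algebras.

**Step 3: approximation.** Given $P$ and $\ell$, first take $\ell''=\lfloor N\ell\rfloor/N$. Then $\ell'\le\ell$, and $S(\ell')\to S(\ell)$ as $N\to\infty$.

Let $g=P(G_N\mid W)$. Let $\sigma_W$ be the law of the type given $W$ and $G_N$, chosen arbitrarily where $g=0$. Let $\iota(W)$ minimise $\sigma_W(v_{\tilde\gamma,i})$ over $i\le I$. By (9) and dominated convergence, for large $I$,
$$\mathbb E\psi\le\mathbb E[g\,\bar f_{\tilde\gamma}(\sigma_W)]+1/N+\eta_N+P(G_N^c).\tag{10}$$

A mixture in (9) corresponds to a stochastic matrix $\kappa$, through $\lambda_h\sigma_h(\tau)=\kappa(h\mid\tau)\sigma(\tau)$. Its value is continuous in $(\kappa,\sigma)$, because $f_{\tilde\gamma}$ is bounded and continuous. Enumerate the rational stochastic matrices. In each stratum, choose the first whose value is within $1/N$ of $\bar f_{\tilde\gamma}(\sigma_W)$; this choice is measurable. Draw $H$ from that matrix on $G_N$, and set $H=0$ elsewhere. By (8),
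$$U_P(\ell)\ge P^H(\ell')\ge\mathbb E[g\,\bar f_{\tilde\gamma}(\sigma_W)]-1/N-\eta_N .$$
Together with (10), this gives both required inequalities with $\eta/2$ in place of $\eta$, once $N$ is large.

Finally, keep $N$ and $I$ fixed. Replace $\ell''$ and $\iota$ by functions with the same permitted values and with level sets in the algebras. We can arrange that $\ell''$ changes on a set of arbitrarily small $(P_{X,Y}+P_X\otimes\mu)$-measure, and $\iota$ on a set of arbitrarily small probability. The function $\psi$ changes only on these sets, and it is bounded in terms of $N$ and $I$. Hence $S(\ell')$ and $\mathbb E\psi$ change by less than $\eta/2$. ∎

**Lemma 3.** *For any $k$, let $(\ell_i,\psi_i)$ be a sequence of pairs with bounded certificates. Run Algorithm 1 with the menu $\{i\le n:\|\psi_i\|_\infty\le n^{1/4}\}$ and the margin $\varepsilon_n=n^{-1/4}\sqrt{2\log(2n)}$. It is valid, and at every $P$,*
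$$\limsup_n\mathbb ES(\hat\ell)\le\inf\{S(\ell_i):\mathbb E\psi_i<\alpha\}.$$

*Proof.* Condition (3) holds by Hoeffding's maximal inequality, so Proposition 2 gives validity. A fixed pair with $\mathbb E\psi_i<\alpha$ eventually belongs to the menu. It is kept with probability tending to one, since $\varepsilon_n\to0$. By Hoeffding's inequality, the empirical sizes of the at most $n$ pairs converge uniformly in probability to their true sizes. All sizes are at most $\mu(\mathcal Y)$, and the claim follows. ∎

We can now prove Proposition 3.

For part 1, Lemma 1 gives $U_P(\bar\ell)\le\alpha$ for every valid procedure. Hence $S(\bar\ell)\ge L(P)$.

For part 2, suppose that $U_P(\ell)\le\alpha$, and let $0<\delta<1$. Apply Lemma 2 to $(1-\delta)\ell$, with $\eta<\delta\alpha$. We obtain a pair with $\mathbb E\psi_i<\alpha$ and $S(\ell_i)\le S(\ell)+\delta\mu(\mathcal Y)+\eta$. Consequently,
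$$\inf\{S(\ell_i):\mathbb E\psi_i<\alpha\}\le L(P),\tag{11}$$
and Lemma 3 applies.

For part 3, apply the certificate inequality to $p=P(\cdot\mid W,H)$. This gives $U_P(\ell)\le\mathbb E\psi$, so the infimum in part 3 is at least $L(P)$. The reverse inequality follows from (11). The formula for a single tilt then follows from Proposition 1. ∎

**Remark (overlap).** The lower bound is not an artefact of deterministic logging. Consider Setting I with two actions and a deterministic target, and suppose that $P(A=1\mid X,Y)\in[c,1-c]$. Part 1 then holds even if validity is required only for behavioural policies with values in $[c,1-c]$.

To see this, note that the tilt is constant in strata where the logged and target actions agree. There $H$ has no effect, so we may take $\kappa$ to depend only on $(x,y)$. In Lemma 1, draw $(X_m,H_m)$ instead of $(W_m,H_m)$, and use $P(\cdot\mid X_m,H_m)$ as the law of $(A,Y)$. This law satisfies (1) with the factor $\Phi\kappa$, and its average target is again $P^H$. Its behavioural probabilities are averages of $P(A=1\mid X,Y)$, so they lie in $[c,1-c]$.

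### A.4 Proof of Proposition 4

Put $z_j=p(\hat w_j)$ and $m_j=p(r_j\ell)/p(r_j\mathbf 1_G)$, with $m_j=0$ if $p(G)=0$. Then $p((1-\ell)\hat w_j)=(1-m_j)z_j$. By independence,
$$p^{\otimes2}(\psi)=1-\sum_j\gamma_j(1-m_j)z_j(2-z_j)=\sum_j\gamma_j\big[m_j+(1-m_j)(1-z_j)^2\big].\tag{12}$$
We have $p(r_j\ell)/p(r_j)\le m_j\le1$, with equality on the left when $G$ is the whole space. This proves the first two statements.

For the last statement, list the pairs (6) with $G=G_N$ and exclusion function $\ell''\mathbf 1_{G_N}$. Here $\ell''$ and the $\hat\zeta_j>0$ range over rational-valued simple functions on the algebras of Lemma 2. This is a countable family of bounded certificates.

Fix $P$ and $\ell$. Consider first the exclusion function $\ell\mathbf 1_{G_N}$, with
$$\hat\zeta_j=\max\{\mathbb E[r_j\mathbf 1_{G_N}\mid W],\,c\},\qquad 0<c<1.$$
At $p=P(\cdot\mid W)$ we have $z_j\in[0,1]$. As $c\to0$, $z_j\to1$ wherever $P(G_N\mid W)>0$. Let $c\to0$ and then $N\to\infty$ in (12). Dominated convergence gives $\mathbb E\psi\to P^*(\ell)$, and also $S(\ell\mathbf 1_{G_N})\to S(\ell)$.

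For fixed $N$ and $c$, the expression (6) is bounded and continuous in the values $\ell\in[0,1]$ and $\hat\zeta_j\in[c,e^N]$. Approximating these functions in measure by the listed simple functions therefore changes $\mathbb E\psi$ and $S$ arbitrarily little.

The family thus has the property of Lemma 2, with $P^*$ in place of $U_P$. The argument for (11) and Lemma 3 give a valid procedure with limiting expected size at most $L_{\rm or}(P)$. Validity gives $P^*(\bar\ell)\le\alpha$, so its expected size is also at least $L_{\rm or}(P)$. ∎

### A.5 Proof of Proposition 5

**Part 1.** Let $T_k$ be the Chebyshev polynomial, and put $c=(\Gamma+1)/(\Gamma-1)$. Then $c-\sqrt{c^2-1}=q$, so $\delta:=1/T_k(c)\le2q^k$. The polynomial
$$R(z)=\delta\,T_k\Big(\frac{\Gamma+1-2z}{\Gamma-1}\Big)$$
satisfies $R(0)=1$, and $|R|\le\delta$ on $[1,\Gamma]$. Write $1-R(z)=\sum_{i=1}^kb_iz^i$, and define
$$\omega=\sum_j\gamma_j\sum_{i=1}^kb_i\prod_{l=1}^ir_j(o_l),\qquad\psi_t=\frac{1+\delta}2+\omega\Big(\mathbf 1\{s(o_1)>t\}-\frac12\Big).$$
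Let $\ell_t=\mathbf 1\{s>t\}$ and $m_j=p(r_j\ell_t)/p(r_j)$. By independence,
$$p^{\otimes k}(\psi_t)-F(p,\ell_t)=\frac\delta2-\sum_j\gamma_j\Big(m_j-\frac12\Big)R\big(p(r_j)\big)\in[0,\delta].\tag{13}$$
Thus $\psi_t$ is a certificate for $\ell_t$. Also $|\omega|\le B:=\sum_i|b_i|\Gamma^i$.

Let $D=\sup_t|\bar\psi_t-\mathbb E\psi_t|$. By symmetrisation and Doob's $L^2$ inequality, applied after sorting the scores, the indicator term contributes at most $4B/\sqrt n$ to $\mathbb ED$. The term $\omega/2$ contributes at most $B/(2\sqrt n)$. Hence (3) holds with $\varepsilon_n=5B/\sqrt n$.

If $\varepsilon_n>\alpha$, take $\hat t=\infty$, which has error $\alpha<\varepsilon_n$. Otherwise take
$$\hat t=\inf\{t:\bar\psi_t\le\alpha-\varepsilon_n\},\qquad\inf\emptyset=\infty.$$
Since $t\mapsto P^*(s>t)$ is right-continuous, we have $P^*(s>\hat t)\le\alpha-\varepsilon_n+D$, as in A.2. The rule is therefore valid.

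For $t<\hat t$, (13) gives $P^*(s>t)\ge\alpha-\varepsilon_n-D-\delta$. When the score law is continuous under $P$, it is also continuous under $P^*\ll P_{X,Y}$. The bound then extends to $t=\hat t$, and it is trivial if $\hat t=-\infty$. The error is thus at most $\delta+2\varepsilon_n$.

**Part 2.** Take $\mathcal X=[0,1]$, $\mathcal A=\{0,1\}$, $\mathcal Y=[0,2]$ and $s(x,y)=y$. Given $x$, let $Y$ be uniform on $(1,2]$ with probability $u(x)$, and uniform on $[0,1]$ otherwise.

- In Setting I, the behavioural policy plays $0$ and the target plays $1$. The model $\hat P(\cdot\mid x,0)$ is uniform, and $\hat P(y\mid x,1)\propto\Gamma^{\mathbf 1\{y>1\}}$. After rescaling within strata, the tilts lie in $[1,\Gamma]$.
- In Setting II, $A=\mathbf 1\{Y>1\}$ and $r(x,a)=\Gamma^a$.

In both cases, the target outcome is a mixture of the same two uniform laws. The upper one has weight $\beta=\mathbb Ef(u(X))$, where
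$$f(u)=\frac{\Gamma u}{1+(\Gamma-1)u}=\frac{\Gamma}{\Gamma-1}\Big(1-\frac1{1+(\Gamma-1)u}\Big).$$

For $c>1$, Chebyshev's formula [Achieser, 1956] states that the uniform distance on $[-1,1]$ from $1/(c-x)$ to the polynomials of degree at most $k$ is $(c-\sqrt{c^2-1})^k/(c^2-1)$. After an affine change of variable, the corresponding distance for $f$ on $[0,1]$ is $q^k/2$. By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $k$, such that $\beta_i:=\nu_i(f)$ satisfy $\beta_1-\beta_0=q^k$.

Let $M_\beta(t)$ be the miscoverage of the threshold $t$ when the weight is $\beta$. Then
$$M_{\beta_1}(t)-M_{\beta_0}(t)=q^kd(t),\qquad d(t)=\max\{0,\min(t,2-t)\}.$$
If $d(t)\le\alpha/2$, each $M_{\beta_i}(t)$ is at most $\alpha/2$ or at least $1-\alpha/2$. Otherwise they differ by at least $\alpha q^k/2$. In either case,
$$|M_{\beta_0}(t)-\alpha|+|M_{\beta_1}(t)-\alpha|\ge\alpha q^k/2.\tag{14}$$

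Take $N$ equiprobable contexts, and draw their values $u(x)$ independently from $\nu_i$. The law of a unit given its context is a polynomial of degree at most $k$ in $u(x)$. Hence, given that no context occurs in two units, the data have the same law for $i=0$ and $i=1$. As $N\to\infty$, this event has probability tending to one, and $\beta\to\beta_i$ in $L^1$. By (14), the two average errors sum to at least $\alpha q^k/2-o(1)$. Each is at most the worst-case error, which proves the claim. ∎

### A.6 Proof of Proposition 6

Let $\varphi$ be the standard normal density, so that $r(y)=\varphi(y-\theta)/\varphi(y)$.

**The mixture.** Take $H=|Y-\theta|$. Given $H=h$, the outcome is $\theta\pm h$, with probabilities proportional to $\varphi(\theta\pm h)$. After multiplication by $r$, both become $\varphi(h)$. Under $P^H$, the outcome is therefore $\theta\pm H$ with a fair sign. Its law is $\frac12\mathcal N(0,1)+\frac12\mathcal N(2\theta,1)$, independently of the context.

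This $H$ is not finite-valued. However, martingale convergence along increasing finite partitions that generate $\sigma(H)$ gives $P^H(\ell)\le U_P(\ell)$ for every $\ell$. The first claim now follows from Lemma 1.

**The certificate.** Put $z=z_{\alpha/2}$ and $\ell=\mathbf 1\{y\notin[-z,2\theta+z]\}$. On the interval, $r\ge r_0:=r(-z)$. Hence $\phi^2=\ell\,(1/r_0-1/r)_+$ satisfies (5), and $\psi=\ell\max(1,r/r_0)$ is a certificate. Substituting $y=2\theta+z+u$,
$$\mathbb E\psi=\frac\alpha2+\int_{2\theta+z}^\infty e^{\theta(y+z)}\varphi(y)\,dy=\frac\alpha2+\int_0^\infty e^{-\theta u}\varphi(z+u)\,du\le\alpha .$$
This gives the upper bound on $L(P)$.

**The lower bound.** In the variable $u=y-\theta$, the mixture has the even density
$$g(u)=e^{-\theta^2/2}\varphi(u)\cosh(\theta u).$$
On $[0,\infty)$, the derivative $(\log g)'(u)=\theta\tanh(\theta u)-u$ is concave, vanishes at $0$, and is negative for $u\ge\theta$. So $g$ is unimodal on this half-line and decreases beyond $\theta$. For $\theta\le z_\alpha$,
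$$g(0)=\varphi(\theta)\ge\varphi(z_\alpha)\ge g(\theta+z_\alpha).$$
It follows that $I=\{|u|\le\theta+z_\alpha\}$ is a superlevel set of $g$. Its mass is $1-\alpha-\rho$, where $\rho=\mathbb P(\mathcal N(0,1)>z_\alpha+2\theta)>0$.

Take $R$ so large that the mixture puts mass at most $\rho$ outside the window. Any $\ell$ with $U_P(\ell)\le\alpha$ must then cover mixture mass at least $1-\alpha-\rho$ inside the window. By the Neyman–Pearson lemma, $S(\ell)\ge|I|=2z_\alpha+2\theta$. ∎
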